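\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\PE}{\mathrm{PE}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sm}{sm}

\title{Global Last-Iterate Convergence of Optimistic Mirror Ascent\\ in Generic Accept/Reject Signaling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimistic entropic mirror ascent in finite signaling games in which the Receiver accepts or rejects, each player's gain from acceptance depends only on the Sender's type, and signaling costs are additive. There may be any number of types and signals, and we assume neither single crossing nor dominance nor a unique equilibrium. We prove that for generic parameters, with exact gradient feedback and a sufficiently small constant step size, the last iterate converges to a Perfect Bayesian Equilibrium from every full-support initialization. The limit may be mixed, and the Minty condition may fail. The result holds because each Sender type is a \emph{friend} or a \emph{foe} of the Receiver: up to costs, the two have either common or opposed interests. It extends to generic Bayesian games with this structure, which mix common-interest and zero-sum games. Under the same assumptions we obtain a selection principle. From almost every initialization no friend randomizes in the limit, while the Sender strategy of any equilibrium at which friends have unique best responses is reached from an open set, for small steps. Finally, we give an open set of costs in a game with three actions for which small-step play almost never converges.
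\end{abstract}

\section{Introduction}

Global convergence of learning in games is best understood at two extremes. When interests coincide, a potential increases along the play. When they are opposed, optimistic methods reduce a divergence to the equilibrium set. Private information mixes these extremes. An employer wants to hire able applicants and to reject the others, while all applicants want to be hired. With a single hiring rule, the employer plays a coordination game against some types and a zero-sum game against the rest.

Sahitaj, Tsikiridis and Bichler~\cite{STB} recently examined first-order methods in signaling games. They show that monotonicity and the Minty condition can fail with two types, two signals and two actions. They prove local convergence to strict separating Perfect Bayesian Equilibria ($\PE$), and global convergence of average play in a class where each type has a dominant signal. In their experiments, optimistic entropic mirror ascent (Opt.\,OMA) is the only method that reaches a mixed equilibrium. They ask when and why optimistic methods select equilibria, and whether the phenomenon extends to other games.

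We answer these questions, for gradient feedback, in generic \emph{accept/reject games}. The Receiver's action is $a\in\{0,1\}$, and the utilities of the Sender and the Receiver are
\begin{equation}\label{eq:ar}
u_S(\theta,s,a)=\beta_\theta\,a-c_\theta(s),\qquad u_R(\theta,s,a)=v_\theta\,a ,
\end{equation}
where $\theta$ is the type and $s$ is the signal. Job-market signaling with two wages, beer--quiche and limit pricing with finitely many prices have this form. Such a game can have several equilibrium components, or only mixed equilibria.

\subsection{Our Results}

Our main result is that Opt.\,OMA with a small constant step size converges to a $\PE$, in last iterate and from every full-support initialization, in every generic accept/reject game (Theorem~\ref{thm:main} and Corollary~\ref{cor:generic}). The algorithm uses no averaging, no added regularization and no separation of time scales. We call $\theta$ a friend if $\beta_\theta v_\theta>0$ and a foe if $\beta_\theta v_\theta<0$. The theorem also covers games with any number of actions in which every type is a friend or a foe, provided that they are nondegenerate and have finitely many equilibria.

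The proof uses an energy in which friends and foes have opposite signs. This energy is not bounded below, so the usual telescoping argument gives nothing. We first show that the Receiver's strategy cannot move without dissipating energy, and that this dissipation also controls the motion of the Sender. We then show that infinite total dissipation would drive the time averages away from equilibrium. Since the averages do approach equilibrium, the dissipation is finite and play converges.

Section~\ref{sec:selection} describes the limits (Theorem~\ref{thm:selection}). An equilibrium at which a friend randomizes is almost never reached, whereas randomization by foes is no obstacle. Section~\ref{sec:three} shows that convergence can fail with three actions, even with additive single-crossing costs and a unique equilibrium (Theorem~\ref{thm:three}). Table~\ref{tab:summary} gives an overview.

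\begin{table}[ht]
\centering\small
\caption{Opt.\,OMA with gradient feedback and a sufficiently small constant step size.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
\textbf{Class of games} & \textbf{Last iterate} & \textbf{Result}\\
\midrule
generic accept/reject & always converges to a $\PE$ & Thm.~\ref{thm:main}, Cor.~\ref{cor:generic}\\
generic friend-or-foe & always converges to a Nash equilibrium & Thm.~\ref{thm:main}, Cor.~\ref{cor:generic}\\
both classes above & for almost every start, no friend mixes in the limit & Thm.~\ref{thm:selection}\\
a three-action family & for almost every start, does not converge & Thm.~\ref{thm:three}\\
\bottomrule
\end{tabular}
\end{table}

Our Receiver uses the gradient of his expected utility, that is, the usual counterfactual values. The experiments of~\cite{STB} divide these values by the probability of the signal, and we make no claim about that variant. The Minty counterexample and the Spence benchmark of~\cite{STB} are among the games we cover, but their reputation benchmark does not have the form~\eqref{eq:ar}. Our results are asymptotic, and the threshold on the step size comes from a compactness argument.

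\subsection{Related Work}

\paragraph{Last-iterate convergence.}
Opt.\,OMA, also called optimistic multiplicative weights, comes from~\cite{RS,SALS}. Its last iterate converges in zero-sum games with a unique equilibrium~\cite{DP,WLZL} and, more generally, in smooth convex--concave problems~\cite{Orabona}. Related guarantees for optimistic methods hold in zero-sum extensive-form games~\cite{LKL} and in harmonic games~\cite{Harmonic}. Anagnostides et al.~\cite{APFS} treat games with nonnegative total regret and potential games, by separate arguments. In general-sum games the algorithm can cycle~\cite{DEEK}. Lazarsfeld et al.~\cite{Energy} analyze zero-sum games through the dissipation of a log-sum-exp energy in local norms, and our Lemma~\ref{lem:taylor} is a signed estimate of the same kind. To our knowledge, no earlier global last-iterate theorem covers a player who faces friends and foes at once.

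\paragraph{Team games and networks.}
We borrow the words friend and foe from Littman~\cite{Littman}. If types are viewed as players, our games are strategically equivalent to star-shaped two-team polymatrix games with independent adversaries. Hollender, Maystre and Nagarajan~\cite{HMN} prove CLS-completeness for such games on general graphs, and compute approximate equilibria by gradient descent on a reformulated problem. In general two-team zero-sum games, optimistic methods can fail to converge~\cite{KPV}. Fictitious play on stars and networks is studied in~\cite{Sela,EV}. Our preliminary Lemma~\ref{lem:avg}, on time averages, belongs to that tradition. It combines the Lyapunov functions of zero-sum and common-interest games~\cite{Harris,MS} and uses the limiting argument of~\cite{BHS}.

\paragraph{Learning in signaling games.}
Adjustment and learning models have been used to justify refinements of off-path beliefs~\cite{NS,FH}. Work on the replicator dynamics in two-type games has shown the dynamic relevance of hybrid equilibria, in which the low type sometimes imitates the high type~\cite{HZ,Wagner}. Theorem~\ref{thm:selection} is a counterpart for optimistic learning with any number of types and signals.

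\section{Preliminaries}\label{sec:model}

\paragraph{Signaling games.}
Types, signals and actions form finite sets $\Theta$, $\Sigma$ and $A$, and type $\theta$ has prior probability $\pi_\theta>0$. We write $y=(y_\theta)\in\cY=\Delta(\Sigma)^\Theta$ for the Sender's behavioral strategy and $x=(x_s)\in\cX=\Delta(A)^\Sigma$ for the Receiver's. The payoff vectors are
\begin{equation}\label{eq:feedback}
p(y)_{s,a}=\sum_\theta \pi_\theta\,y_\theta(s)\,u_R(\theta,s,a),\qquad
u_\theta(x)_s=\sum_a x_s(a)\,u_S(\theta,s,a).
\end{equation}
A pair $(x,y)$ is a (Nash) \emph{equilibrium} if $x$ maximizes $\ip{p(y)}{\cdot}$ and each $y_\theta$ maximizes $\ip{\cdot}{u_\theta(x)}$. It is a $\PE$ if, in addition, at each signal $s$ that no type sends, $x_s$ is optimal for some belief.

An \emph{accept/reject game} has the utilities~\eqref{eq:ar}, where all $\beta_\theta$ and $v_\theta$ are nonzero and $v$ takes both signs. Some belief then makes the Receiver indifferent, so every equilibrium is a $\PE$. For these games we use the following generic condition.

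\begin{assumption}\label{ass:sum}
$\sum_{\theta\in\Theta'}\pi_\theta v_\theta\neq0$ for every nonempty $\Theta'\subseteq\Theta$.
\end{assumption}

\paragraph{Friend-or-foe games.}
Most of the analysis takes place in a wider class.

\begin{definition}
A \emph{friend-or-foe game} has strategy spaces $\cX=\Delta(A)^O$ and $\cY=\Delta(\Sigma)^\Theta$, for a finite set $O$ of observations, and payoff vectors
\[
p(y)=\sum_\theta\pi_\theta B_\theta y_\theta,\qquad u_\theta(x)=\lambda_\theta B_\theta^\top x-c_\theta ,
\]
where $B_\theta\in\mathbb R^{(O\times A)\times\Sigma}$, $c_\theta\in\mathbb R^\Sigma$ and $\lambda_\theta\ne0$. Type $\theta$ is a \emph{friend} if $\lambda_\theta>0$ and a \emph{foe} if $\lambda_\theta<0$.
\end{definition}

Taking $O=\Sigma$ and $B_\theta((o,a),s)=\mathbf 1\{o=s\}u_R(\theta,s,a)$ gives all signaling games with $u_S=\lambda_\theta u_R-c_\theta(s)$. Accept/reject games are the case $\lambda_\theta=\beta_\theta/v_\theta$. Noisy observation of the signal is also allowed, and $|O|=1$ gives simultaneous-move Bayesian games.

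Put $w_\theta=\pi_\theta/\lambda_\theta$ and $\kappa(y)=\sum_\theta w_\theta\ip{c_\theta}{y_\theta}$, and define
\begin{equation}\label{eq:W}
W(x,y)=\ip{p(y)}{x}-\kappa(y)=\sum_\theta w_\theta\ip{y_\theta}{u_\theta(x)},\qquad
F(x)=\sum_\theta w_\theta\max_s u_\theta(x)_s .
\end{equation}
The Receiver and the friends maximize $W$, and the foes minimize it.

\paragraph{Learning dynamics.}
We call each simplex factor of $\cX\times\cY$ a \emph{block}. On one block, let
\[
\Lambda(Z)=\log\sum_i e^{Z_i},\qquad \sm(Z)=\nabla\Lambda(Z),\qquad
\ip{f}{g}_z=\tfrac12\sum_{i,j}z_iz_j(f_i-f_j)(g_i-g_j),
\]
and $\|g\|_z^2=\ip gg_z$. On several blocks, $\sm$ acts blockwise and the other quantities are summed. The Hessian of $\Lambda$ at $Z$ is the form $\ip\cdot\cdot_{\sm(Z)}$, and we write $\cC(z)$ for the matrix of $\ip\cdot\cdot_z$. Note that $\|g\|_z=0$ exactly when, in each block, $g$ is constant on the support of $z$. The Euclidean norm is $|\cdot|$.

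Let $z_t=(x_t,y_t)$ be the play in round $t\geq 0$, and let $g_t=(p_t,u_t)$ with $p_t=p(y_t)$ and $u_{\theta,t}=u_\theta(x_t)$. Opt.\,OMA with step size $\eta$ keeps scores $Z_t=(P_t,Y_t)$ and sets
\begin{equation}\label{eq:oma}
z_t=\sm(Q_t),\qquad Q_t=Z_t+\eta g_{t-1},\qquad Z_{t+1}=Z_t+\eta g_t,\qquad g_{-1}=0 .
\end{equation}
The initialization $Z_0$ is arbitrary, so $z_0$ is any full-support profile. We write $\bar x_t,\bar y_t$ for the averages over rounds $0,\dots,t-1$. Then
\begin{equation}\label{eq:scores}
P_t=P_0+\eta t\,p(\bar y_t),\qquad Y_{\theta,t}=Y_{\theta,0}+\eta t\,u_\theta(\bar x_t).
\end{equation}
Hence a choice that is suboptimal by a fixed margin against the current average has probability exponentially small in $t$. In particular, the limit of a convergent run is an equilibrium.

\paragraph{Nondegeneracy.}
For a family $S=(S_\theta)$ of nonempty sets of signals, let $E(S)$ be the space of all $\delta=(\delta_\theta)$ with $\supp\delta_\theta\subseteq S_\theta$ and $\sum_s\delta_\theta(s)=0$.

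\begin{definition}\label{def:nondeg}
A friend-or-foe game is \emph{nondegenerate} if, whenever $x\in\cX$ and each $u_\theta(x)$ is constant on $S_\theta$, the only $\delta\in E(S)$ with $\|p(\delta)\|_x=0$ is $\delta=0$.
\end{definition}

Call $(x,y)$ \emph{critical} if each $y_\theta$ is a best response to $x$ and $\|p(y)\|_x=0$. The critical pairs form a closed set that contains all equilibria.

\begin{lemma}\label{lem:critical}
In a nondegenerate game, each $x$ belongs to at most one critical pair. Moreover, $y$ and $F(x)$ take finitely many values on critical pairs.
\end{lemma}
\begin{proof}
Let $(x,y)$ and $(x',y')$ be critical, with $\supp x=\supp x'$ and with the same best-response sets $S$. Then $y-y'\in E(S)$ and $\|p(y-y')\|_x=0$, so $y=y'$. Also $F(x)-F(x')=\ip{p(y)}{x-x'}=0$. There are finitely many supports and families $S$.
\end{proof}

\begin{lemma}\label{lem:generic}
Fix $\pi$ and $\lambda$. For every $B$, the game is nondegenerate for all $c$ outside a finite union of hyperplanes. For almost every $(B,c)$, it also has finitely many equilibria.
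\end{lemma}
\begin{proof}
The space $\{\delta\in E(S):\|p(\delta)\|_x=0\}$ depends only on $(\supp x,S)$. For $\delta$ in this space, so does $\ip{p(\delta)}x$. Fix one nonzero $\delta$ in each such nonzero space. If each $u_\theta(x)$ is constant on $S_\theta$, then
\[
0=\sum_\theta w_\theta\ip{\delta_\theta}{u_\theta(x)}=\ip{p(\delta)}{x}-\kappa(\delta).
\]
This confines $c$ to a hyperplane, which proves the first claim.

For the second claim, given a support $J$ and a family $S$, consider the space of vectors $d$ supported on $J$, with zero sum in each block, such that each $B_\theta^\top d$ has a constant value $b_\theta(d)$ on $S_\theta$. Call $B$ exceptional if one of these spaces is nonzero and $\sum_\theta\pi_\theta b_\theta$ vanishes on it. By Lemma~\ref{lem:critical}, a nondegenerate game with infinitely many equilibria has two with the same $y$ and the same support $J$ of $x$. Taking $S_\theta=\supp y_\theta$ shows that $B$ is exceptional, because $\sum_\theta\pi_\theta b_\theta(d)=\ip{p(y)}d=0$. Adding a vector $h$ to every column of every $B_\theta$ preserves the spaces and adds $\ip hd$ to this sum. The result is not exceptional for almost every $h$, and Fubini's theorem completes the proof.
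\end{proof}

\section{Global Last-iterate Convergence}\label{sec:last}

\begin{theorem}\label{thm:main}
Consider a nondegenerate friend-or-foe game that either
\begin{enumerate}[label=(\alph*),nosep]
\item has finitely many equilibria, or
\item is an accept/reject game satisfying Assumption~\ref{ass:sum}.
\end{enumerate}
There is $\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$ and every initialization, the iterates $(x_t,y_t)$ of~\eqref{eq:oma} converge to an equilibrium. In case (b) the limit is a $\PE$.
\end{theorem}

Lemma~\ref{lem:generic} gives the following consequence.

\begin{corollary}\label{cor:generic}
The conclusion of Theorem~\ref{thm:main} holds in every accept/reject game satisfying Assumption~\ref{ass:sum} whose costs lie outside a finite union of hyperplanes determined by $(\pi,\beta,v)$. For any $\pi$ and $\lambda$, it also holds in the friend-or-foe game with almost every $(B,c)$.
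\end{corollary}

The rest of this section proves Theorem~\ref{thm:main}. Throughout, the game is a nondegenerate friend-or-foe game.

\subsection{Time Averages}

Let $\Omega$ be the set of limit points of $(\bar x_t)$. It is compact, and it is connected because $\bar x_{t+1}-\bar x_t\to0$. Let $\Gamma(x,y)=\max_{x'\in\cX}\ip{p(y)}{x'-x}\ge0$.

\begin{lemma}\label{lem:avg}
For every $\eta>0$, the averages $\bar y_t$ converge to some $y^\star$, and $(x,y^\star)$ is an equilibrium for every $x\in\Omega$. In particular, $F$ has the constant value $F^\star=\max_xW(x,y^\star)$ on $\Omega$.
\end{lemma}
\begin{proof}
Let $t_n\to\infty$. Along a subsequence, the maps $\tau\mapsto t_n^{-1}\sum_{k<\tau t_n}z_k$ converge locally uniformly to a Lipschitz map. Write it as $\tau\cdot(\xi(\tau),\zeta(\tau))$ and call $(\xi,\zeta)$ a limit path. Note that $\xi(\tau)\in\Omega$ for $\tau>0$. The Lipschitz map has a derivative $(a,b)\in\cX\times\cY$ almost everywhere, and
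\[
\tau\xi'=a-\xi,\qquad \tau\zeta'=b-\zeta .
\]
By~\eqref{eq:scores}, $a$ is a best response to $\zeta$ and $b$ is a best response to $\xi$.

Set $L(x,y)=\Gamma(x,y)-F(x)$. Almost everywhere, the derivative of a maximum of finitely many locally Lipschitz functions equals the derivative of each function attaining it. So along a limit path
\[
\tau L'=\ip{p(b)-p(\zeta)}{a-\xi}-\ip{p(\zeta)}{a-\xi}-\ip{p(b)}{a-\xi}=-2\Gamma(\xi,\zeta).
\]
Thus $L$ is nonincreasing. Suppose that it is constant on an open interval. Then $\Gamma=0$ there. Two actions of one block in $\supp\xi(\tau)$ remain in the support near $\tau$, so they have equal payoffs against $\zeta$ near $\tau$, and hence against $b(\tau)$. Therefore $(\xi(\tau),b(\tau))$ is critical for almost every $\tau$ in the interval. By Lemma~\ref{lem:critical}, the constant value $L=-F$ lies in a fixed finite set.

We claim that $L_t=L(\bar x_t,\bar y_t)$ converges. Otherwise, choose $\liminf L_t<\ell<\ell'<\limsup L_t$ with $\ell$ outside that finite set. There are $t_n\to\infty$ and $t_n'>t_n$ with $L_{t_n}\le\ell<L_t$ for $t_n<t\le t_n'$, and with $L_{t_n'}\ge\ell'$. Since $L_{t+1}-L_t=O(1/t)$, we have $t_n'\ge(1+\varepsilon)t_n$ for some $\varepsilon>0$. A limit path then has $L\geq\ell$ on $[1,1+\varepsilon]$, with equality at $1$. So $L\equiv\ell$ there, a contradiction.

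Hence $L$ is constant on every limit path. Each $x\in\Omega$ equals $\xi(1)$ for some path, so by closedness it belongs to a critical pair $(x,y(x))$. The map $y(\cdot)$ has closed graph and finite range, so it equals a constant $y^\star$ on the connected set $\Omega$. On every limit path $b=y^\star$ almost everywhere. This gives $\zeta(1)=y^\star$ and $\Gamma(\xi(1),y^\star)=0$, as required.
\end{proof}

\subsection{A Dissipation Inequality}

In this subsection $\eta\le1$, and the constants in $C$ and $O(\cdot)$ depend neither on $\eta$ nor on the initialization. An \emph{interval} is a finite set of consecutive positive integers. Define
\[
D_t=\|p_t\|_{x_t}^2,\qquad V_{\theta,t}=\|u_{\theta,t}\|_{y_{\theta,t}}^2,\qquad V_t=\sum_\theta V_{\theta,t},\qquad N_t=D_t+V_t .
\]
In each block put $r_t=\Lambda(Z_{t+1})-\Lambda(Z_t)-\eta\ip{z_t}{g_t}$. Let $r_t^R$ be the sum of these terms over the Receiver's blocks, let $r_t^\theta$ be the term of type $\theta$, and set
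\[
\rho_t=r_t^R-\sum_\theta w_\theta r_t^\theta .
\]
Although the weights $w_\theta$ have both signs, $\rho_t$ is dissipative over long intervals.

\begin{proposition}\label{prop:diss}
For all sufficiently small $\eta$ and every interval $I$,
\[
\sum_{t\in I}\rho_t\le C\eta-\frac{\eta^2}2\sum_{t\in I}D_t .
\]
\end{proposition}

The proof relies on four lemmas. We repeatedly use one observation. Changing a score by $O(\eta)$ multiplies each probability by $e^{O(\eta)}$. By Cauchy--Schwarz, it therefore changes $\ip fg_z$ by $O(\eta)\|f\|_z\|g\|_z$. Since $Q_{t+1}-Q_t=\eta(2g_t-g_{t-1})$, in every block we get $|z_{t+1}-z_t|\le C\eta\|2g_t-g_{t-1}\|_{z_t}$. In particular,
\begin{equation}\label{eq:xstep}
|x_{t+1}-x_t|^2\le C\eta^2(D_{t-1}+D_t)\qquad(t\ge1).
\end{equation}

\begin{lemma}\label{lem:taylor}
For all sufficiently small $\eta$ and every interval $I$,
\begin{align}
\sum_I\ip{z_{t+1}-z_t}{g_t}&=\eta\sum_I\|g_t\|_{z_t}^2+O\Bigl(\eta^2+\eta^2\sum_IN_t\Bigr)\quad\text{in each block},\label{eq:gain}\\
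\sum_I\rho_t&=-\eta^2\sum_ID_t+O\Bigl(\eta+\eta^3\sum_IN_t\Bigr).\label{eq:rho}
\end{align}
\end{lemma}
\begin{proof}
Let $I=\{a,\dots,b\}$, $\Delta_t=|z_t-z_{t-1}|$ and $e_t=g_t-g_{t-1}$. For $t\ge1$ we have $\Delta_t\le C\eta$, $|e_t|\le C\Delta_t$ and $\Delta_{t+1}^2\le C\eta^2(N_t+\Delta_t^2)$. Summing the last bound, for small $\eta$,
\begin{equation}\label{eq:path}
\sum_{t=a}^{b+1}\Delta_t^2\le C\eta^2\Bigl(1+\sum_IN_t\Bigr).
\end{equation}
Integrating the Hessian of $\Lambda$ from $Q_t$ to $Q_{t+1}=Q_t+\eta(g_t+e_t)$ gives, in each block,
\[
\ip{z_{t+1}-z_t}{g_t}=\eta\ip{g_t+e_t}{g_t}_{z_t}+O\bigl(\eta^2\|g_t+e_t\|_{z_t}\|g_t\|_{z_t}\bigr)=\eta\|g_t\|_{z_t}^2+O(\eta^2N_t+\Delta_t^2).
\]
With~\eqref{eq:path}, this proves~\eqref{eq:gain}.

Next, expand $\Lambda$ around $Q_t$, using $Z_{t+1}=Q_t+\eta e_t$ and $Z_t=Q_t-\eta g_{t-1}$. The linear terms of $r_t$ cancel, leaving
\[
r_t=-\frac{\eta^2}2(1+O(\eta))\|g_{t-1}\|^2_{z_{t-1}}+O(\eta^2\Delta_t^2).
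\]
Summing and shifting the index by one,
\begin{equation}\label{eq:rho1}
\sum_I\rho_t=-\frac{\eta^2}{2}\sum_I\Bigl(D_t-\sum_\theta w_\theta V_{\theta,t}\Bigr)+O\Bigl(\eta^2+\eta^3\sum_IN_t\Bigr).
\end{equation}
Finally, by~\eqref{eq:W},
\[
W(z_{t+1})-W(z_t)=\ip{x_{t+1}-x_t}{p_t}+\sum_\theta w_\theta\ip{y_{\theta,t+1}-y_{\theta,t}}{u_{\theta,t}}+O(\Delta_{t+1}^2).
\]
As $W$ is bounded, \eqref{eq:gain} and~\eqref{eq:path} yield $\eta\sum_I(D_t+\sum_\theta w_\theta V_{\theta,t})=O(1+\eta^2\sum_IN_t)$. Substituting this into~\eqref{eq:rho1} proves~\eqref{eq:rho}.
\end{proof}

The error in~\eqref{eq:rho} contains the unsigned sum $V_t$, while only the signed sum $\sum_\theta w_\theta V_{\theta,t}$ has been related to $D_t$. We must rule out that friends and foes move a great deal while their effects cancel.

For $x^\circ\in\cX$, call the level sets of $s\mapsto u_\theta(x^\circ)_s$ the \emph{classes} of $\theta$. Fix a closed ball $U(x^\circ)$ in $\cX$ around $x^\circ$ with two properties. On this ball $x\ge x^\circ/2$ coordinatewise. Also, each difference $u_\theta(x)_s-u_\theta(x)_{s'}$ that is nonzero at $x^\circ$ stays nonzero on the ball.

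\begin{lemma}\label{lem:phase}
For each $x^\circ$ there is $C$ with the following property. Every interval on which $x_t\in U(x^\circ)$ splits into at most $C$ subintervals, called \emph{phases}. On each phase there are classes $S_\theta$ such that $m_t=\sum_\theta y_{\theta,t}(\Sigma\setminus S_\theta)$ satisfies $\eta\sum_t\sqrt{m_t}\le C$.
\end{lemma}
\begin{proof}
Order the classes of $\theta$ by their payoffs at $x^\circ$. If $S$ is higher than $S'$, then $\max_SY_{\theta,t}-\max_{S'}Y_{\theta,t}$ increases by at least $\eta/C$ in each round of the interval. So the highest class that contains a maximal score can only move up. Start a new phase whenever it changes for some type, and let $S_\theta$ be this class.

Within a phase, any other class $S'$ has probability at most $Ce^{-d_t}$, where $d_t=\max_{S_\theta}Y_{\theta,t}-\max_{S'}Y_{\theta,t}\ge0$. The sequence $d_t$ is monotone with steps of size at least $\eta/C$. Hence $\sum_te^{-d_t/2}=O(1/\eta)$.
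\end{proof}

Call an interval $I$ \emph{$\gamma$-quiet} if $\eta\sum_I(D_{t-1}+D_t)\le\gamma$. Inequality~\eqref{eq:xstep} bounds only squared steps, so by itself it would allow a slow drift over a long quiet interval. The next lemma excludes this.

\begin{lemma}\label{lem:drift}
For every $\varepsilon>0$ there is $\gamma>0$, independent of $\eta\le1$ and of the initialization, such that $|x_t-x_{t'}|\le\varepsilon$ whenever $t$ and $t'$ lie in one $\gamma$-quiet interval.
\end{lemma}
\begin{proof}
Suppose not. Then there are runs, possibly with different step sizes, and $\gamma_n$-quiet intervals $I_n$ with $\gamma_n\to0$, such that the sets $\{x_t:t\in I_n\}$ have diameter above $\varepsilon$. By~\eqref{eq:xstep}, the steps within $I_n$ tend to zero. Along a subsequence these sets therefore converge, in the Hausdorff metric, to a compact connected set $K$ of diameter at least $\varepsilon$.

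Consider the finitely many affine functions $x\mapsto x_i$ and $x\mapsto u_\theta(x)_s-u_\theta(x)_{s'}$. Choose $x^\circ\in K$ at which as few of them as possible vanish. Let $U\subseteq U(x^\circ)$ be a closed ball around $x^\circ$ of radius $r<\varepsilon/4$. No further function vanishes on $U$. By minimality, exactly the same functions vanish at all points of $K\cap U$.

Start from times in $I_n$ at which $x_t\to x^\circ$, and follow each run forward or backward until just before it leaves $U$. After passing to a subsequence, we obtain subintervals $I_n'$ on which $x_t\in U$, and whose endpoint strategies tend to $x^\circ$ and to some $x'\in K$ with $|x'-x^\circ|=r$. The points $x'$ and $x^\circ$ have the same support. The vector $d=x'-x^\circ$ has zero sum in each block, and $B_\theta^\top d=(u_\theta(x')-u_\theta(x^\circ))/\lambda_\theta$ is constant on each class of $\theta$.

Let $f_t=|\ip{p_t}d|$. On $I_n'$ we have $f_t\le C\|p_t\|_{x^\circ}\le C\sqrt{D_t}$. The same bound holds one round before $I_n'$, because consecutive strategies have bounded ratios. On each phase of $I_n'$ we have $|\ip{p_t}d-e|\le Cm_t$, where the number $e$ depends only on $d$ and the classes $S_\theta$. Thus $e$ lies in a finite set independent of $n$. If $e=0$ or $f_t<|e|/2$, then $f_t\le Cm_t$. Otherwise $f_t\le Cf_t^2$. In both cases
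\[
f_t\le Cf_t^2+C\,(f_t^2)^{1/3}(\sqrt{m_t})^{2/3}.
\]
H\"older's inequality and Lemma~\ref{lem:phase} now give $\eta\sum_{I_n'}f_t\le C(\gamma_n+\gamma_n^{1/3})\to0$.

Since $d$ has zero block sums, $\ip{\log x_{t+1}-\log x_t}d=\eta\ip{2p_t-p_{t-1}}d$. So the change of $\ip{\log x_t}d$ across $I_n'$ is at most $3\eta\sum_{I_n'}f_t+C\sqrt{\gamma_n}$, which tends to zero. In the limit,
\[
\sum_{i\in\supp x^\circ}(\log x_i'-\log x_i^\circ)(x_i'-x_i^\circ)=0 .
\]
This forces $x'=x^\circ$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:sender}
For all sufficiently small $\eta$ and every interval $I$, we have $\eta\sum_IV_t\le C\bigl(1+\eta\sum_ID_t\bigr)$.
\end{lemma}
\begin{proof}
Cover $\cX$ by the interiors of finitely many balls $U(x^\circ)$. Choose $\varepsilon$ so that every set of diameter at most $\varepsilon$ lies in one of them, and take $\gamma$ from Lemma~\ref{lem:drift}. For small $\eta$, every single round is $\gamma/2$-quiet. We can then split $I$ greedily into at most $C(1+\eta\sum_ID_t)$ intervals that are $\gamma$-quiet. On each of them $x_t$ stays in one ball, so each splits into at most $C$ phases. By~\eqref{eq:gain}, summed over types, it suffices to show for each phase $\{a,\dots,b\}$ that
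\begin{equation}\label{eq:phasegoal}
\sum_{t=a}^b\ip{y_{t+1}-y_t}{u_t}\le C .
\end{equation}

Let $x^\circ$ and $S$ be the center and the classes of the phase. Let $\hat y$ minimize $\|p(\cdot)\|_{x^\circ}$ over the face $\prod_\theta\Delta(S_\theta)$. By nondegeneracy, $\|p(\cdot)\|_{x^\circ}$ is a norm on $E(S)$. So every $y$ in the face satisfies
\[
|y-\hat y|\le C\|p(y)-p(\hat y)\|_{x^\circ}\le2C\|p(y)\|_{x^\circ}.
\]
The point $y_t$ is within $Cm_t$ of the face, and $\|p_t\|_{x^\circ}\le2\sqrt{D_t}$. Hence $|y_t-\hat y|\le C(\sqrt{D_t}+m_t)$. Quietness, Lemma~\ref{lem:phase} and~\eqref{eq:xstep} give
\[
\sum_{t=a}^b|y_t-\hat y|^2\le C/\eta,\qquad\sum_{t=a}^b|u_{t+1}-u_t|^2\le C\eta .
\]
By summation by parts, the left side of~\eqref{eq:phasegoal} equals $O(1)-\sum_{t=a}^{b-1}\ip{y_{t+1}-\hat y}{u_{t+1}-u_t}$. Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diss}]
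By Lemma~\ref{lem:sender}, the error in~\eqref{eq:rho} is $O(\eta+\eta^3\sum_ID_t)$. For small $\eta$, its second part is at most $\frac{\eta^2}2\sum_ID_t$.
\end{proof}

\subsection{From Averages to the Last Iterate}

Fix $\eta$ for which Proposition~\ref{prop:diss} holds. For the rest of this section, constants may depend on $\eta$ and on the run. The next proof adapts the virial argument of mechanics, in which negative energy forces a second moment to change quadratically in time (compare~\cite{Glassey}).

\begin{proposition}\label{prop:virial}
Suppose that each friend has the same set of best responses at all points of $\Omega$. Then $(x_t,y_t)$ converges to an equilibrium.
\end{proposition}
\begin{proof}
For $t\ge1$ define
\[
\Psi_t=\sum_\theta w_\theta\Lambda(Y_{\theta,t})-\eta tF^\star,\qquad R_t=\Lambda(P_t)-\ip{P_t}{\bar x_t}\ge0 .
\]
By~\eqref{eq:scores}, $\Psi_t=\eta t(F(\bar x_t)-F^\star)+O(1)$ and $R_t=\eta t\,\Gamma(\bar x_t,\bar y_t)+O(1)$. Both are $o(t)$ by Lemma~\ref{lem:avg}.

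\emph{Step 1: dissipation pushes $\Psi_t$ up.} Fix $x^\star\in\Omega$ and define the energy $H_t=\Lambda(P_t)-\ip{P_t}{x^\star}-\Psi_t$. By~\eqref{eq:W} and the definition of $\rho_t$,
\[
H_{t+1}-H_t=\rho_t+\eta\bigl(F^\star-W(x^\star,y_t)\bigr)
=\rho_t+\eta\sum_\theta w_\theta\Bigl(\max_su_\theta(x^\star)_s-\ip{y_{\theta,t}}{u_\theta(x^\star)}\Bigr).
\]
The terms of the foes are nonpositive. A signal that is suboptimal for a friend at $x^\star$ is suboptimal on all of the compact set $\Omega$, so its probability decays exponentially. The terms of the friends are therefore summable. Since $\Lambda(P_t)\ge\ip{P_t}{x^\star}$, Proposition~\ref{prop:diss} gives
\begin{equation}\label{eq:lower}
\Psi_t\ge-H_t\ge\frac{\eta^2}2\sum_{k<t}D_k-C .
\end{equation}

\emph{Step 2: a virial identity.} Let
\[
M_t=t(\Psi_t-R_t)=t\Psi_t-t\Lambda(P_t)+\Bigl\langle P_t,\sum_{k<t}x_k\Bigr\rangle .
\]
The increment of $\Psi_t-\Lambda(P_t)$ is $-\rho_t-\eta(\kappa(y_t)+F^\star)$. Hence
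\[
M_{t+1}-M_t=\Psi_{t+1}-t\rho_t+\bigl[\ip{P_{t+1}}{x_t}-\Lambda(P_{t+1})\bigr]+\eta t\bigl(W(\bar x_t,y_t)-F^\star\bigr).
\]
In every block, $\Lambda(Q_t)-\ip{Q_t}{z_t}$ is the entropy of $z_t$ and is bounded. Both $Z_t$ and $Z_{t+1}$ are within $O(1)$ of $Q_t$. So the square bracket is $O(1)$, and by~\eqref{eq:W} and~\eqref{eq:scores},
\[
\eta t\,W(\bar x_t,y_t)=\sum_\theta w_\theta\ip{y_{\theta,t}}{Y_{\theta,t}-Y_{\theta,0}}=\sum_\theta w_\theta\Lambda(Y_{\theta,t})+O(1).
\]
As $\Psi_{t+1}=\Psi_t+O(1)$, we obtain
\begin{equation}\label{eq:virial}
M_{t+1}-M_t=2\Psi_t-t\rho_t+O(1).
\end{equation}

\emph{Step 3: $\Psi_t$ is bounded above on average.} Put $\mu_t=M_t/(t(t+1))$, so that $\mu_t\to0$. Since $\Psi_t\ge M_t/t$, identity~\eqref{eq:virial} implies
\[
\mu_{t+1}\ge\mu_t-\frac{t\rho_t+C}{(t+1)(t+2)} .
\]
The weights $t/((t+1)(t+2))$ are nonincreasing for $t\ge1$, and the sum of $\rho_t$ over any interval is at most $C$. Abel summation gives $\mu_{T'}\ge\mu_T-C/T$ for all $T'>T$. Letting $T'\to\infty$ shows that $M_T\le CT$. Moreover, $\sum_{t=1}^{T-1}t\rho_t=\sum_{a=1}^{T-1}\sum_{t=a}^{T-1}\rho_t\le CT$. Summing~\eqref{eq:virial} now yields
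\[
\sum_{t=1}^{T-1}\Psi_t\le CT .
\]
Together with~\eqref{eq:lower}, this proves $\sum_tD_t<\infty$.

\emph{Step 4: convergence.} For each $\gamma>0$, all sufficiently late intervals are $\gamma$-quiet. By Lemma~\ref{lem:drift}, $(x_t)$ is Cauchy. Its limit $x^\infty$ is the only point of $\Omega$. Any limit point $y'$ of $(y_t)$ is a best response to $x^\infty$ by~\eqref{eq:scores}, and $\|p(y')\|_{x^\infty}=0$ because $D_t\to0$. Thus $(x^\infty,y')$ is critical, and Lemmas~\ref{lem:critical} and~\ref{lem:avg} give $y'=y^\star$.
\end{proof}

\subsection{Off-path Signals}

Equilibria of signaling games often form continua, because the response to an unused signal can vary. For accept/reject games we therefore check the hypothesis of Proposition~\ref{prop:virial} directly.

\begin{lemma}\label{lem:offpath}
In a nondegenerate accept/reject game satisfying Assumption~\ref{ass:sum}, each friend has the same set of best responses at all points of $\Omega$.
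\end{lemma}
\begin{proof}
Identify $x_s$ with the probability of acceptance, and let $\phi_s(y)=\sum_\theta\pi_\theta v_\theta y_\theta(s)$. Then
\begin{equation}\label{eq:logit}
\log\frac{x_{s,t}}{1-x_{s,t}}=\text{const}+\eta\sum_{k<t}\phi_s(y_k)+\eta\,\phi_s(y_{t-1})\qquad(t\ge1).
\end{equation}
Form a graph on the signals used by $y^\star$, joining two of them if some type uses both. Call $s$ a \emph{root} if $\phi_s(y^\star)\ne0$. The sum of $\phi_s(y^\star)$ over a component equals the sum of $\pi_\theta v_\theta$ over the types that use it. By Assumption~\ref{ass:sum}, each component has a root. At a root, $x_s$ equals the same element of $\{0,1\}$ for all $x\in\Omega$. The indifference conditions along the edges then determine $x_s$ at every used signal. Hence each type's equilibrium payoff $u^\star_\theta$ is constant on $\Omega$, and so are its best responses among the used signals.

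Let $s$ be unused, and let $[l,h]$ be the range of $x_s$ on $\Omega$. If $l=h$, there is nothing to prove for $s$. Let $l<h$. Since $\beta_\theta x_s-c_\theta(s)\le u_\theta^\star$ on $[l,h]$, a type can be \emph{tied}, meaning that equality holds, only at an endpoint. We show that no friend is tied. Suppose that the friend $\theta$ is. Exchanging the names of the two actions if necessary, assume $\beta_\theta,v_\theta>0$. The tie is then at $h$.

First, no other type $\theta'$ is tied at $h$. Otherwise, take $x\in\Omega$ with $x_s=h$, and let $S$ be its best-response sets. Moving the signed mass $1/(\pi_\vartheta v_\vartheta)$ of a type $\vartheta$ from one signal to another transfers one unit of $\phi$ between them. Transfer one unit from a root along the graph to a signal used by $\theta$, then through $\theta$ to $s$, then through $\theta'$ to a signal used by $\theta'$, and finally along the graph to a root. The total change $\delta$ lies in $E(S)$ and has $\delta_\theta(s)\ne0$. Also, $\phi(\delta)$ vanishes away from the roots, and $x$ is pure at the roots. So $\|p(\delta)\|_x=0$, contradicting nondegeneracy.

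Now fix $l<\alpha<\alpha'<h$. At large times with $\bar x_{s,t}\ge\alpha$, every type other than $\theta$ sends $s$ with exponentially small probability. At those times $\phi_s(y_t)\ge-Ce^{-t/C}$. There are arbitrarily large $T$ with $\bar x_{s,T}\le\alpha'<\bar x_{s,T+1}$. For such $T$ we have $x_{s,T}>\alpha'$. Also, $|\phi_s(y_{T-1})|$ is exponentially small, because no type is tied near $\alpha'$.

By~\eqref{eq:logit}, as long as the average stays at least $\alpha$ after time $T$, the log-odds of $x_{s,t}$ stay above their value at $T$ minus $o(1)$. For large $T$ this keeps $x_{s,t}\ge\alpha$, which in turn keeps the average at least $\alpha$. By induction, $\bar x_{s,t}\ge\alpha$ for all $t\ge T$. This contradicts $l<\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\eta_0$ as in Proposition~\ref{prop:diss}. In case (a), $\Omega$ is finite by Lemma~\ref{lem:avg} and is connected, so it is a single point. In case (b), Lemma~\ref{lem:offpath} applies. In both cases Proposition~\ref{prop:virial} gives convergence.
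\end{proof}

\section{Equilibrium Selection}\label{sec:selection}

We now ask which equilibria are reached. The answer depends on which types randomize.

\begin{theorem}\label{thm:selection}
Consider a game as in Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\roman*)]
\item For all sufficiently small $\eta$ and Lebesgue-almost every initialization, every friend sends a single signal in the limit.
\item Let $(x^\star,y^\star)$ be an equilibrium at which every friend has a unique best response. For all sufficiently small $\eta$, we have $y_t\to y^\star$ whenever $z_0$ is sufficiently close to $(x^\star,y^\star)$.
\end{enumerate}
\end{theorem}

In a hiring game, for example, unqualified applicants may bluff at random in the limit, but qualified applicants almost never randomize.

Part (i) is a saddle-avoidance statement in the spirit of~\cite{Saddle}. We give a direct proof, because the iterates may approach the boundary and the recursion is of second order. The next lemma applies to any game with affine payoff vectors. Let $G$ be the linear part of $z\mapsto(p(y),u(x))$, let $J(z)=G\,\cC(z)$, and let $\bar J=\max_z\|J(z)\|$.

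\begin{lemma}\label{lem:null}
Let $\eta\bar J\le1/8$. Suppose that $J(z^\star)$ has an eigenvalue $\omega$ for which
\begin{equation}\label{eq:char}
\sigma^2-(1+2\eta\omega)\sigma+\eta\omega=0
\end{equation}
has a root with $|\sigma|>1$. Then $z^\star$ has a neighborhood $U$ such that the initializations whose runs eventually stay in $U$ form a null set.
\end{lemma}
\begin{proof}
For two runs, the difference $\delta_t=Q_t-Q_t'$ satisfies
\[
\delta_{t+1}=\delta_t+2\eta J_t\delta_t-\eta J_{t-1}\delta_{t-1},
\]
without the last term when $t=0$. Here $J_t$ is the average of $J(\sm(\cdot))$ over the segment from $Q_t'$ to $Q_t$. By induction, $|\delta_{t+1}-\delta_t|\le|\delta_t|/2$: the bound at $t-1$ gives $|\delta_{t-1}|\le2|\delta_t|$, and then the recursion gives the bound at $t$. So $Z_0\mapsto Q_T$ is bi-Lipschitz for every $T$.

Write $J=J(z^\star)$ and $\cT(a,b)=(a+2\eta Ja-\eta Jb,\ a)$. Decompose vectors as $\zeta=\zeta^u+\zeta^c$ along the generalized eigenspaces of $\cT$ with eigenvalues of modulus above $1$ and at most $1$. Let $\ell$ be a complex unit vector with $\ell^\top J=\omega\ell^\top$. The functional $\varphi(a,b)=\ell^\top a-(\eta\omega/\sigma)\ell^\top b$ satisfies $\varphi\circ\cT=\sigma\varphi$, so $\varphi(\zeta^c)=0$.

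Choose a real unit vector $e$ with $|\ell^\top e|\ge1/\sqrt2$. Suppose that $\delta_T$ is a nonzero multiple of $e$. Then $\zeta=(\delta_T,\delta_{T-1})$ satisfies $|\varphi(\zeta)|\ge(1/\sqrt2-1/4)|\delta_T|$ and $|\zeta|\le3|\delta_T|$. Hence $\zeta$ lies in a cone $\{|\zeta^u|\ge k|\zeta^c|\}$ with a fixed $k>0$.

In adapted norms, $\cT$ expands $\zeta^u$ by a factor at least $b_1$ and $\zeta^c$ by a factor at most $b_0$, where $1<b_0<b_1$. Adjust $k$ to these norms. Every matrix close enough to $\cT$ then preserves the cone and expands $|\zeta^u|$ on it by a fixed factor above $1$. Along a segment of scores, $\sm$ is a normalized geometric mean of its endpoint values. So $J_t$ is close to $J$ if both runs are in a small closed neighborhood $U$ of $z^\star$. If both stay in $U$ from time $T-1$ on, their difference grows exponentially. This is impossible, because scores grow at most linearly.

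The values $Q_T$ of runs that stay in $U$ from time $T-1$ on thus form a closed set that meets each line parallel to $e$ at most once. This set is null, and so is its preimage under $Z_0\mapsto Q_T$. Take the union over $T\geq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
(i) Let $(x,y)$ be an equilibrium at which a friend $\theta_0$ mixes, and put $S_\theta=\supp y_\theta$. We have
\[
J(x,y)=\begin{pmatrix}0&J_1\\J_2&0\end{pmatrix},\qquad J_1J_2=K\,\cC(x),\qquad K=\sum_\theta\pi_\theta\lambda_\theta B_\theta\,\cC(y_\theta)B_\theta^\top .
\]
By nondegeneracy, $\delta\mapsto\cC(x)^{1/2}p(\delta)$ is injective on $E(S)$. So every linear functional on $E(S)$ has the form $\delta\mapsto\ip d{p(\delta)}$ with $d=\cC(x)^{1/2}\xi$. Apply this to $\delta\mapsto\delta_{\theta_0}(s_0)$, where $s_0\in S_{\theta_0}$. Then $B_\theta^\top d$ is constant on $S_\theta$ for $\theta\ne\theta_0$, but not for $\theta_0$. Hence
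\[
\xi^\top\cC(x)^{1/2}K\,\cC(x)^{1/2}\xi=\pi_{\theta_0}\lambda_{\theta_0}\|B_{\theta_0}^\top d\|_{y_{\theta_0}}^2>0 .
\]
This symmetric matrix has the same nonzero eigenvalues as $J_1J_2$. So $J_1J_2$ has an eigenvalue $\omega^2>0$, and $J(x,y)$ has an eigenvalue $\omega>0$. The left side of~\eqref{eq:char} is negative at $\sigma=1$, so there is a root above $1$. Countably many of the neighborhoods given by Lemma~\ref{lem:null} cover all such equilibria. Together with Theorem~\ref{thm:main}, this proves (i).

(ii) Constants here do not depend on $\eta$. Choose $r>0$ so that the friends' best responses stay unique on the closed $r$-ball around $x^\star$, and so that no other critical Sender strategy is within $r$ of $y^\star$ (Lemma~\ref{lem:critical}). Let $|z_0-(x^\star,y^\star)|\le\varepsilon$, and define
\[
\mathcal E_t=\mathrm{KL}\bigl(x^\star\,\|\,\sm(P_t)\bigr)-\sum_\theta w_\theta\,\mathrm{KL}\bigl(y_\theta^\star\,\|\,\sm(Y_{\theta,t})\bigr).
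\]
Let $n_t$ be the total probability that friends put on signals other than their equilibrium signals. The equilibrium conditions of the Receiver and the foes give
\[
\mathcal E_{t+1}-\mathcal E_t=\rho_t+\eta\bigl(W(x_t,y^\star)-W(x^\star,y_t)\bigr)\le\rho_t+C\eta\,n_t .
\]
Suppose that $x_k$ lies in the ball for all $k<t$. Then $n_k\le C\varepsilon e^{-\eta k/C}$ for $k\le t$, and the friends' terms in $\mathcal E_t$ are $O(\varepsilon)$. Since $\mathcal E_0=O(\varepsilon)$ and $\rho_0=O(\eta^2)$, Proposition~\ref{prop:diss} gives $\mathcal E_t\le C(\varepsilon+\eta)$. The other terms of $\mathcal E_t$ are nonnegative, so Pinsker's inequality yields $|z_t-(x^\star,y^\star)|\le C\sqrt{\varepsilon+\eta}$. For small $\varepsilon$ and $\eta$ this is below $r$, and by induction the bound holds for all $t$. The run converges to an equilibrium by Theorem~\ref{thm:main}, and its Sender strategy must be $y^\star$.
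\end{proof}

\section{Limitations with Three Actions}\label{sec:three}

With three wage levels, a middle type is a friend when she shares a signal with a lower type, and a foe when she shares one with a higher type. This is enough to prevent convergence.

\begin{theorem}\label{thm:three}
Let $\Theta=\Sigma=A=\{0,1,2\}$, $\pi=(\frac12,\frac13,\frac16)$, $u_R=-(a-\theta)^2$ and $u_S=a-c_\theta(s)$. There is a nonempty open set of costs, with $c_\theta(s+1)-c_\theta(s)$ strictly decreasing in $\theta$, for which the game has a unique equilibrium and the following holds. For all sufficiently small $\eta$, the iterates of~\eqref{eq:oma} fail to converge from almost every initialization.
\end{theorem}
\begin{proof}
Take $c_0=(0,\frac12,\frac72)$, $c_1=(3,0,\frac54)$ and $c_2=(7,3,0)$. By strict dominance, in equilibrium type $0$ uses only signals $0$ and $1$, type $1$ uses only signals $1$ and $2$, and type $2$ uses signal $2$. Write $l=y_0(1)$ and $m=y_1(2)$, and let $\bar a_s$ be the expected action after $s$.

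If $m>\frac12$, then $\bar a_2=1$ and type $1$ strictly prefers signal $1$. So $m\le\frac12$. If $l=1$, then $\bar a_1=0$ and type $0$ strictly prefers signal $0$. So $l<1$, which gives $\bar a_0=0$ and $\bar a_1\le\frac12$. If $m<\frac12$, then $\bar a_2=2$ and type $1$ strictly prefers signal $2$. So $m=\frac12$. Now $l<\frac13$ would give $\bar a_1=1$, and $l>\frac13$ would give $\bar a_1=0$. Both contradict the optimality of type $0$. The unique equilibrium is therefore
\[
l=\tfrac13,\qquad m=\tfrac12,\qquad x_0=(1,0,0),\qquad x_1=(\tfrac12,\tfrac12,0),\qquad x_2=(0,\tfrac14,\tfrac34).
\]

On these supports, the payoff advantage of the higher choice is $\frac{1-m}3-\frac l2$ at signal $1$ and $\frac16-\frac m3$ at signal $2$. It is $\bar a_1-\frac12$ for type $0$ and $\bar a_2-\bar a_1-\frac54$ for type $1$. The derivatives of $l,m,\bar a_1,\bar a_2$ with respect to the corresponding score differences are $\frac29,\frac14,\frac14,\frac3{16}$. At the equilibrium, $\cC(z)$ acts on a vector only through these four differences. So $J$ induces a map on them, whose eigenvalues are eigenvalues of $J$. Its off-diagonal blocks are
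\[
J_1=\begin{pmatrix}-\frac19&-\frac1{12}\\[2pt]0&-\frac1{12}\end{pmatrix},\qquad
J_2=\begin{pmatrix}\frac14&0\\[2pt]-\frac14&\frac3{16}\end{pmatrix},\qquad
J_1J_2=\frac1{576}\begin{pmatrix}-4&-9\\12&-9\end{pmatrix}.
\]
The integer matrix has trace $-13$ and determinant $144$, so its eigenvalues are not real. Their square roots come in opposite pairs, so $J$ has an eigenvalue $\omega$ with positive real part. For small $\eta$, equation~\eqref{eq:char} has the root $1+\eta\omega+O(\eta^2)$, which lies outside the unit circle.

A convergent run must converge to the equilibrium, so by Lemma~\ref{lem:null} almost no run converges. The payoff comparisons and the sign of the discriminant are strict, so the argument applies to all nearby costs.
\end{proof}

\end{document}
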